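\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,total={6in,9in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Modes of Predictive and Stationary Distributions\\ in PoARX Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when the forecasts of a linear Poisson autoregression with known, non-negative covariates (PoARX) have a single mode. We show that every predictive distribution is unimodal, whatever the order and the horizon, if the reproduction mean is at most an explicit constant $m_*\approx0.601$, and that no larger constant has this property. For the PoARX(1,1) model we obtain a necessary and sufficient condition for all forecasts to be unimodal. We then count the modes of the stationary distribution of the model with intensity $\omega+\alpha Y_{t-1}$, as $\alpha\uparrow1$ with $\omega>0$ fixed. Their number stays bounded if $\omega\ne1/2$, but is asymptotic to $(2\pi)^{-1}\log\{1/(1-\alpha)\}$ if $\omega=1/2$. Lastly, we apply the first result to a published model for the flow of people through a building.
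\end{abstract}

\section{Introduction}

A forecast of a count is often reported as a median or a most probable value \citep{FM}, together with a prediction interval. These summaries are most informative when the predictive distribution has a single peak. Otherwise the most probable values need not form an interval, and a small change in the data can move the modal forecast a long way.

In the Poisson autoregressions of \citet{FLO} and \citet{FRT}, and in the extension with covariates of \citet{ACKR}, the one-step predictive distribution is Poisson and hence unimodal. \citet{HB}, who introduced the name PoARX and a multivariate version of the model, pointed out that the Poisson form is lost at longer horizons. The two-step generating function that they derive is that of a Poisson variable plus an independent Neyman type A variable. The Neyman type A family is a classical source of multimodality \citep{Barton}, and each further step adds another layer of compounding. It is therefore natural to ask whether the stability condition of the model is enough to keep its forecasts unimodal.

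Several lines of work bear on this question. The branching structure of the model goes back to \citet{HO}; see \citet{Kirchner} for discrete time. \citet{Lu} uses generating functions to compute predictive probabilities for thinning-based count processes. \citet{Holgate} proved that a Poisson mixture is unimodal when the mixing distribution has a unimodal density, but here the mixing distribution is discrete. \citet{SvH} proved that discrete self-decomposable distributions are unimodal. We rely on their theorem, which \citet{Townes} has recently applied to discrete stable laws.

The closest information comes from diffusion limits. Near the unit root, the rescaled process with intensity $\omega+\alpha Y_{t-1}$ converges to a Cox--Ingersoll--Ross diffusion \citep{BSC,ALYZ}. The transition laws of the limit are scaled noncentral $\chi^2$ distributions with $4\omega$ degrees of freedom, and \citet{Yu} determined exactly when such a density is bimodal. This points to bimodal forecasts when $\omega<1/2$ and $\alpha$ is close enough to one. It does not locate the onset, and a weak limit cannot establish unimodality of the counts. The stationary law of the diffusion is a gamma distribution, which is always unimodal. We know of no earlier sharp criterion for the count model itself, and no earlier count of its modes.

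We prove three results. With known non-negative covariates, all forecasts of a model of any order are unimodal if its reproduction mean is at most $m_*\approx0.601$, and this constant is optimal (Theorem~\ref{T:general}). For order $(1,1)$, a single explicit series decides whether all forecasts are unimodal (Theorem~\ref{T:garch}). Finally, in the model with intensity $1/2+\alpha Y_{t-1}$, the number of modes of the stationary distribution tends to infinity as $\alpha\uparrow1$, at a rate that we determine, although the rescaled distribution converges to an exponential one (Theorem~\ref{T:count}).

Section~\ref{S:model} describes the model and the background material. Section~\ref{S:forecast} treats predictive distributions and Section~\ref{S:stationary} the stationary distribution. Numerical illustrations are in Section~\ref{S:app} and open questions in Section~\ref{S:conc}. The theorems are proved in the appendices.

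\section{The PoARX model and its forecasts}\label{S:model}

\subsection{The model}

Let $\mathcal F_t$ be the information available at time $t$. A PoARX($p,q$) process satisfies
\begin{equation}\label{E:model}
Y_t\mid\mathcal F_{t-1}\sim\text{Poisson}(\lambda_t),\qquad
\lambda_t=\omega+\sum_{l=1}^p\alpha_lY_{t-l}+\sum_{l=1}^q\beta_l\lambda_{t-l}+\eta\cdot x_{t-1},
\end{equation}
with $\omega,\alpha_l,\beta_l\ge0$. Each component of the multivariate model of \citet{HB} satisfies Equation~\eqref{E:model}, so our results hold for its marginal distributions under any copula. Two assumptions are in force throughout.

\paragraph{Assumption 1 (Known covariates)} The covariate path is treated as non-random, and $\eta\cdot x_t\ge0$ for all $t$.

\paragraph{Assumption 2 (Stability)} $\sum_l\alpha_l+\sum_l\beta_l<1$.

\medskip
Define $\psi_l\ge0$ and the \emph{reproduction mean} $m$ by
\[
\sum_{l\ge1}\psi_lz^l=\frac{\sum_l\alpha_lz^l}{1-\sum_l\beta_lz^l},\qquad
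m=\sum_{l\ge1}\psi_l=\frac{\sum_l\alpha_l}{1-\sum_l\beta_l}<1 .
\]
From a forecast origin $t$, repeated substitution gives
\[
\lambda_{t+j}=c_j+\sum_{l=1}^{j-1}\psi_lY_{t+j-l},\qquad j\ge1 .
\]
The \emph{baseline} $c_j\ge0$ is known at time $t$. It is the intensity that would result if all counts after time $t$ were zero.

\subsection{Generating functions}

Put
\begin{equation}\label{E:fn}
f_0(z)=z,\qquad f_n(z)=\exp\Big\{\sum_{l=1}^n\psi_l\big(f_{n-l}(z)-1\big)\Big\},\quad n\ge1 .
\end{equation}
The next lemma is the usual cluster representation, written for forecasts.

\begin{lemma}\label{L:pgf}
The $h$-step predictive distribution has generating function
\[
P_h(z)=\E(z^{Y_{t+h}}\mid\mathcal F_t)=\exp\Big\{\sum_{j=1}^hc_j\big(f_{h-j}(z)-1\big)\Big\}.
\]
\end{lemma}

\begin{proof}
The case $h=1$ is Equation~\eqref{E:model}. The baseline at origin $t+1$ is $c_{j+1}+\psi_jY_{t+1}$. By induction,
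$\E(z^{Y_{t+h}}\mid\mathcal F_{t+1})=f_{h-1}^{Y_{t+1}}\exp\{\sum_{j=2}^hc_j(f_{h-j}-1)\}$.
Now average over $Y_{t+1}\sim\text{Poisson}(c_1)$.
\end{proof}

\subsection{Modes and discrete self-decomposability}

Let $(p_k)_{k\ge0}$ be a distribution and put $p_{-1}=0$. A \emph{mode} is a maximal run of consecutive integers on which $p_k$ is constant and larger than at both neighbours of the run. The distribution is \emph{unimodal} if it has one mode.

Call a power series \emph{monotone} if its coefficients are non-negative and non-increasing. A distribution with generating function $P$ and $p_0>0$ is \emph{discrete self-decomposable} (DSD) exactly when $P'/P=\sum_kr_kz^k$ is monotone. This characterisation and the following result are due to \citet{SvH}.

\begin{lemma}[Steutel and van Harn]\label{L:SvH}
A DSD distribution is unimodal. If in addition $r_0\le1$, its probabilities are non-increasing.
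\end{lemma}

We also use two identities that hold whenever $p_0>0$:
\begin{equation}\label{E:first}
p_1=r_0p_0,\qquad 2p_2=(r_0^2+r_1)p_0 .
\end{equation}

\section{Unimodality of forecasts}\label{S:forecast}

We say that the coefficients $(\alpha_l),(\beta_l)$ \emph{give unimodal forecasts at horizon $h$} if the $h$-step predictive distribution is unimodal for every choice of the intercept, the covariate terms and the past values.

\subsection{Models of general order}

For $0<\mu<1$ define
\begin{equation}\label{E:kappa}
\kappa(\mu)=\mu\,(1+y_1+y_1y_2+y_1y_2y_3+\cdots),\qquad y_0=0,\quad y_{n+1}=\mu e^{-\mu}e^{y_n}.
\end{equation}
Each $y_n$, $n\ge1$, is less than $\mu$ and increases with $\mu$, so $\kappa$ is continuous and strictly increasing. We have $\kappa(1/2)<1$. At $\mu=2/3$ we have $y_1>0.34$ and $y_2>0.48$, so $\kappa(2/3)>1$. Let $m_*\in(1/2,2/3)$ be the root of $\kappa(m_*)=1$. Numerically, $m_*\approx0.601$.

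\begin{theorem}\label{T:general}
Suppose that Assumptions 1 and 2 hold.
\begin{itemize}
\item[(a)] If $\psi_1+\dots+\psi_{h-1}\le m_*$, every $h$-step predictive distribution is DSD and hence unimodal. In particular, a model of any order with $m\le m_*$ gives unimodal forecasts at all horizons.
\item[(b)] For every $m\in(m_*,1)$ there is a PoARX$(1,0)$ model with reproduction mean $m$ and $\omega>0$ that has a predictive distribution with at least two modes.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{A:general}.
\end{proof}

Thus no way of spreading the feedback over several lags produces multimodality earlier than a single lag does.

\subsection{The PoARX(1,1) model}

Let $p=q=1$, and write $\alpha=\alpha_1>0$ and $\beta=\beta_1\ge0$. Starting from $\xi_1=-\alpha$ and $\nu_1=\alpha$, define
\begin{equation}\label{E:K}
y_n=\alpha e^{\xi_n},\qquad \xi_{n+1}=\beta\xi_n+y_n-\alpha,\qquad \nu_{n+1}=(\beta+y_n)\nu_n,\qquad
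K_h=\sum_{n=1}^{h-1}\frac{y_n\nu_n}{\beta+y_n},
\end{equation}
and let $K_\infty=\lim_hK_h$. When $\beta=0$, the $y_n$ are those of Equation~\eqref{E:kappa} with $\mu=\alpha$, and $K_\infty=\kappa(\alpha)$.

\begin{theorem}\label{T:garch}
Consider the PoARX$(1,1)$ model under Assumptions 1 and 2.
\begin{itemize}
\item[(a)] If $K_h>1$, there are an intercept $\omega>0$, covariate terms and past values for which the $h$-step predictive probabilities satisfy $p_0>p_1<p_2$.
\item[(b)] The pair $(\alpha,\beta)$ gives unimodal forecasts at all horizons if and only if $K_\infty\le1$. In that case all predictive distributions are DSD.
\item[(c)] If $\beta\le\alpha e^{-\alpha}$, in particular if $\beta=0$, the pair gives unimodal forecasts at horizon $h$ if and only if $K_h\le1$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{A:garch}.
\end{proof}

Since $y_n\le\alpha$, we have $K_\infty\le\alpha^2/\{(\alpha+\beta)(1-\alpha-\beta)\}$. Hence $\alpha^2\le(\alpha+\beta)(1-\alpha-\beta)$ is a simple sufficient condition. It allows $m$ to be arbitrarily close to one when $\alpha$ is small.

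\section{Modes of the stationary distribution}\label{S:stationary}

We now take $\lambda_t=\omega+\alpha Y_{t-1}$, with $\omega>0$ and $0<\alpha<1$. Letting $h\to\infty$ in Lemma~\ref{L:pgf} shows that the predictive distributions converge to the stationary distribution, whose generating function is
\begin{equation}\label{E:stat}
\exp\Big\{\omega\sum_{n\ge0}\big(f_n(z)-1\big)\Big\}.
\end{equation}
Let $N(\omega,\alpha)$ be its number of modes. Unimodality passes to limits, so $N(\omega,\alpha)=1$ for $\alpha\le m_*$.

\begin{theorem}\label{T:count}
Fix $\omega>0$ and let $\alpha\uparrow1$. If $\omega\ne1/2$, then $N(\omega,\alpha)$ stays bounded. In the remaining case,
\[
N(1/2,\alpha)=\frac1{2\pi}\log\frac1{1-\alpha}+O\Big(\log\log\frac1{1-\alpha}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{A:count}.
\end{proof}

Strict inequalities between stationary probabilities also hold between predictive probabilities at long enough horizons. Stable first-order models without covariates can therefore have forecasts with arbitrarily many modes.

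The mechanism is as follows. At $\omega=1/2$ the limiting gamma law is exponential, so the smooth part of the $k$th probability has relative slope of order only $1-\alpha$. Superimposed on it is a damped oscillation in $\sqrt k$, whose amplitude falls by a factor of about $e^{2\pi}$ in each cycle. Every cycle produces a mode until the oscillation becomes weaker than the slope. These modes are shallow: the oscillation has relative size at most a power of $k$ times $e^{-\sqrt{8\pi k}}$.

Small periodic effects are familiar in branching processes \citep{BB}. The one found here comes from the invariants of \citet{Ecalle} and \citet{Voronin} for the map $e^x-1$. Its non-vanishing is a form of the theorem of \citet{Baker} on the fractional iterates of that map. Our comparison of two nearby fixed points follows an idea used by \citet{Glutsyuk}. We prove directly the versions of these facts that we need.

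\section{Applications}\label{S:app}

\subsection{First-order models}

For $\beta=0$ we have $K_2=\alpha$ and $K_3=\alpha+\alpha^2e^{-\alpha}$. Two-step forecasts of a stable first-order model are therefore always unimodal, and three-step forecasts need not be. Table~\ref{Tab} gives the roots of $K_h=1$.

\begin{table}[ht]
\caption{Thresholds in $\alpha$ for unimodal PoARX(1,0) forecasts, to three decimals}\label{Tab}
\centering
\begin{tabular}{|c|ccccc|}
\hline
Horizon & 2 & 3 & 4 & 5 & all\\
\hline
Threshold & 1 & 0.739 & 0.664 & 0.633 & 0.601\\
\hline
\end{tabular}
\end{table}

The dip can be substantial. With $\alpha=0.95$, $\omega=0$, no covariates and $Y_t=10$, the five-step probabilities of $0$, $1$ and $2$ are about $0.071$, $0.057$ and $0.068$. The predictive mean is $7.74$.

\subsection{The building data}

Model~4 of \citet{HB} describes half-hourly counts of people entering and leaving a building, using counts at lags 1, 2, 48 and 336. Lags of 48 or more do not affect $\psi_1,\dots,\psi_{47}$. From the published coefficients, $\psi_1+\dots+\psi_{47}$ is at most
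\[
\frac{0.396+0.113}{1-0.140}\approx0.592\quad\text{for entries},\qquad
\frac{0.342+0.152}{1-0.136}\approx0.572\quad\text{for exits}.
\]
Both values are below $m_*$. By Theorem~\ref{T:general}, every marginal forecast of this fitted model up to one day ahead is unimodal, whatever the past counts and the schedule of events.

\section{Conclusion}\label{S:conc}

Stability does not make PoARX forecasts unimodal. We found the largest bound on the reproduction mean that does so for all orders, and the exact parameter region for order $(1,1)$. We also showed that the first-order stationary distribution can have arbitrarily many modes.

Three questions remain open. The first is an exact criterion for a given model of higher order with $m>m_*$. The second is the exact set of $(\omega,\alpha)$ for which $N(\omega,\alpha)=1$. The third is the shape of joint predictive distributions in the multivariate model, where the copula enters.

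\begin{thebibliography}{99}

\bibitem[Agosto et~al.(2016)]{ACKR} A.~Agosto, G.~Cavaliere, D.~Kristensen and A.~Rahbek. Modeling corporate defaults: Poisson autoregressions with exogenous covariates (PARX). \emph{Journal of Empirical Finance}, 38:640--663, 2016.

\bibitem[Anne et~al.(2026)]{ALYZ} G.~Anne, Y.~Lu, X.~Yu and X.~Zhou. Near-unit-root theory for affine processes. arXiv:2605.27859, 2026.

\bibitem[Baker(1958)]{Baker} I.~N. Baker. Zusammensetzungen ganzer Funktionen. \emph{Mathematische Zeitschrift}, 69:121--163, 1958.

\bibitem[Barreto-Souza and Chan(2021)]{BSC} W.~Barreto-Souza and N.~H. Chan. Nearly unstable integer-valued ARCH process and unit root testing. arXiv:2107.07963, 2021.

\bibitem[Barton(1957)]{Barton} D.~E. Barton. The modality of Neyman's contagious distribution of type A. \emph{Trabajos de Estad\'istica}, 8:13--22, 1957.

\bibitem[Biggins and Bingham(1991)]{BB} J.~D. Biggins and N.~H. Bingham. Near-constancy phenomena in branching processes. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 110:545--558, 1991.

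\bibitem[\'Ecalle(1981)]{Ecalle} J.~\'Ecalle. \emph{Les fonctions r\'esurgentes, Tome II}. Publications Math\'ematiques d'Orsay, 1981.

\bibitem[Ferland et~al.(2006)]{FLO} R.~Ferland, A.~Latour and D.~Oraichi. Integer-valued GARCH process. \emph{Journal of Time Series Analysis}, 27:923--942, 2006.

\bibitem[Flajolet and Odlyzko(1990)]{FO} P.~Flajolet and A.~Odlyzko. Singularity analysis of generating functions. \emph{SIAM Journal on Discrete Mathematics}, 3:216--240, 1990.

\bibitem[Fokianos et~al.(2009)]{FRT} K.~Fokianos, A.~Rahbek and D.~Tj{\o}stheim. Poisson autoregression. \emph{Journal of the American Statistical Association}, 104:1430--1439, 2009.

\bibitem[Freeland and McCabe(2004)]{FM} R.~K. Freeland and B.~P.~M. McCabe. Forecasting discrete valued low count time series. \emph{International Journal of Forecasting}, 20:427--434, 2004.

\bibitem[Glutsyuk(2001)]{Glutsyuk} A.~A. Glutsyuk. Confluence of singular points and the nonlinear Stokes phenomenon. \emph{Transactions of the Moscow Mathematical Society}, 62:49--95, 2001.

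\bibitem[Halliday and Boshnakov(2018)]{HB} J.~Halliday and G.~N. Boshnakov. PoARX modelling for multivariate count time series. arXiv:1806.04892, 2018.

\bibitem[Hawkes and Oakes(1974)]{HO} A.~G. Hawkes and D.~Oakes. A cluster process representation of a self-exciting process. \emph{Journal of Applied Probability}, 11:493--503, 1974.

\bibitem[Holgate(1970)]{Holgate} P.~Holgate. The modality of some compound Poisson distributions. \emph{Biometrika}, 57:666--667, 1970.

\bibitem[Kirchner(2016)]{Kirchner} M.~Kirchner. Hawkes and INAR($\infty$) processes. \emph{Stochastic Processes and their Applications}, 126:2494--2525, 2016.

\bibitem[Lu(2021)]{Lu} Y.~Lu. The predictive distributions of thinning-based count processes. \emph{Scandinavian Journal of Statistics}, 48:42--67, 2021.

\bibitem[Milnor(2006)]{Milnor} J.~Milnor. \emph{Dynamics in One Complex Variable}, third edition. Princeton University Press, 2006.

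\bibitem[Steutel and van Harn(1979)]{SvH} F.~W. Steutel and K.~van Harn. Discrete analogues of self-decomposability and stability. \emph{Annals of Probability}, 7:893--899, 1979.

\bibitem[Townes(2025)]{Townes} F.~W. Townes. Broadly discrete stable distributions. arXiv:2509.05497, 2025.

\bibitem[Voronin(1981)]{Voronin} S.~M. Voronin. Analytic classification of germs of conformal mappings $(\mathbb C,0)\to(\mathbb C,0)$ with identity linear part. \emph{Functional Analysis and its Applications}, 15:1--13, 1981.

\bibitem[Yu(2011)]{Yu} Y.~Yu. The shape of the noncentral $\chi^2$ density. arXiv:1106.5241, 2011.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{T:general}}\label{A:general}

For part (b), take $\alpha=m$ and $\beta=0$. Then $K_\infty=\kappa(m)>1$, and we apply Theorem~\ref{T:garch}(a), whose proof does not use the present theorem.

For part (a), note that $P_h$ involves only $f_0,\dots,f_{h-1}$. We may therefore set $\psi_l=0$ for $l\ge h$ and assume that $\sum_l\psi_l\le m_*$. Since $P_h'/P_h=\sum_jc_jf_{h-j}'$, it suffices to show that every $f_n'$ is monotone.

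\paragraph{Step 1: a concavity property.}
Let $G(y)=e^{m_*(y-1)}$, and let $G_n$ be its $n$th iterate, with $G_0(y)=y$. On $[0,1]$ put
\[
u_n=m_*G_n',\qquad S_n=\sum_{0\le i<n}u_i,\qquad U=\sum_{n\ge0}u_n .
\]
The chain rule gives $0<u_{n+1}\le m_*u_n$ and $u_n'=u_nS_n$, so the series can be differentiated term by term. It also gives
\begin{equation}\label{E:U}
U(0)=\kappa(m_*)=1,\qquad U=m_*+G'\cdot(U\circ G).
\end{equation}
We have $U'=\sum u_nS_n=\frac12(U^2-\sum u_n^2)$, and hence $U''=UU'-\sum u_n^2S_n$. Therefore
\[
UU''-2U'^2=\sum_iu_i^2\sum_nu_nS_n-\sum_iu_i\sum_nu_n^2S_n
=\sum_{i<n}u_iu_n(u_i-u_n)(S_n-S_i)\ge0 .
\]
This says that $1/U$ is concave on $[0,1]$.

\paragraph{Step 2: the first two coefficients.}
The function $(a,v)\mapsto a^2/v$ is convex and non-increasing in $v>0$. By Step~1, the set
\[
\mathcal K=\{(y,a,d)\in[0,1]\times\mathbb R^2:\ d+a^2U(y)\le a\}
\]
is convex. Call a generating function $f$ admissible if $(f(0),f'(0),f''(0))\in\mathcal K$. The functions $1$ and $z$ are admissible, the latter because $U(0)=1$. Suppose that $f$ is admissible, with triple $(y,a,d)$. The triple of $G\circ f$ is $(G(y),\,G'(y)a,\,G'(y)(d+m_*a^2))$, and Equation~\eqref{E:U} gives
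\[
G'(y)(d+m_*a^2)+G'(y)^2a^2U(G(y))=G'(y)\{d+a^2U(y)\}\le G'(y)a .
\]
So $G\circ f$ is admissible. By Equation~\eqref{E:fn}, $f_n$ is obtained by applying $G$ to the convex combination
\[
\sum_{l=1}^n\frac{\psi_l}{m_*}f_{n-l}+\Big(1-\sum_{l=1}^n\frac{\psi_l}{m_*}\Big)\cdot1 .
\]
By induction every $f_n$ is admissible. In particular $f_n''(0)\le f_n'(0)$, so the first two coefficients of $f_n'$ are in the required order.

\paragraph{Step 3: the remaining coefficients.}
The series $f_0'=1$ is monotone. Suppose that $f_0',\dots,f_{n-1}'$ are monotone. Then so is $f_i'/f_i=\sum_l\psi_lf_{i-l}'$ for $1\le i\le n$. Iterating this identity gives
\[
f_n'=\sum_{0=n_0<n_1<\dots<n_j=n}\ \prod_{i=1}^j\psi_{n_i-n_{i-1}}\ \prod_{i=1}^jf_{n_i}.
\]
Consider one product $Q=\prod_if_{n_i}=\sum_kQ_kz^k$. It is the generating function of a DSD distribution. Write $Q'/Q=\sum_kr_kz^k$. Since $f_i'(1)=\sum_l\psi_lf_{i-l}'(1)$ and $f_0'(1)=1$,
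\[
r_0+r_1\le Q'(1)\le\sum_{i\ge1}f_i'(1)\le\frac{m_*}{1-m_*}<2 .
\]
If $r_0\le1$, the $Q_k$ are non-increasing by Lemma~\ref{L:SvH}. If $r_0>1$, then $r_1<2-r_0<r_0(2-r_0)$, so $Q_2<Q_1$ by Equation~\eqref{E:first}. Unimodality then gives $Q_1\ge Q_2\ge Q_3\ge\cdots$. Thus the coefficients of $f_n'$ are non-increasing from the coefficient of $z$ onwards. With Step~2, this completes the induction. \qed

\section{Proof of Theorem~\ref{T:garch}}\label{A:garch}

Here $\psi_l=\alpha\beta^{l-1}$. The functions $\Lambda_n=\log f_n$ satisfy
\[
\Lambda_1=\alpha(z-1),\qquad \Lambda_{n+1}=\beta\Lambda_n+\alpha(e^{\Lambda_n}-1).
\]
Differentiating and comparing with Equation~\eqref{E:K} gives $\Lambda_n(0)=\xi_n$, $\Lambda_n'(0)=\nu_n$ and $\Lambda_n''(0)=K_n\nu_n$. Also $(\alpha+\beta)\xi_n\le\xi_{n+1}<0$, so $y_n$ increases with $n$ and $\alpha e^{-\alpha}\le y_n<\alpha$.

Put $e_1=\lambda_{t+1}$, and $e_j=\omega+\eta\cdot x_{t+j-1}$ for $j\ge2$. Then $c_i=\sum_{j\le i}\beta^{i-j}e_j$, and Lemma~\ref{L:pgf} becomes
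\begin{equation}\label{E:P11}
\log P_h=\frac1\alpha\sum_{j=1}^he_j\Lambda_{h+1-j}.
\end{equation}

\paragraph{Necessity.}
Let $K_h>1$. Take $\omega=0$, zero past values and $e_j=0$ for $j\ge2$, so that $e_1=\eta\cdot x_t$ is free. In Equation~\eqref{E:first} we have $r_0=e_1\nu_h/\alpha$ and $r_1=K_hr_0$. Hence $p_1/p_0=r_0$ and $p_2/p_1=(r_0+K_h)/2$. Choosing $\max(0,2-K_h)<r_0<1$ gives $p_0>p_1<p_2$. These inequalities persist for small $\omega>0$. This proves (a) and the necessity in (b) and (c).

\paragraph{Sufficiency.}
Write $\preceq$ for coefficientwise inequality of power series in $z$. The series $X_n=\Lambda_n-\xi_n$ has non-negative coefficients. Consider the statement
\begin{equation}\label{E:ind}
(1-z)X_n'\preceq\nu_n-(1-K_n)X_n .
\end{equation}
If it holds and $K_n\le1$, then $\Lambda_n'$ is monotone. By Equation~\eqref{E:P11}, it therefore suffices to prove \eqref{E:ind} for all $n$ in case (b), and for $n\le h$ in case (c).

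For $n=1$ there is equality. Suppose that \eqref{E:ind} holds for $n$. Since $X_{n+1}=\beta X_n+y_n(e^{X_n}-1)$,
\[
(1-z)X_{n+1}'\preceq(\beta+y_ne^{X_n})\{\nu_n-(1-K_n)X_n\}.
\]
Expanding in powers of $X_n$ and using Equation~\eqref{E:K}, we find that the right-hand side equals
\[
\nu_{n+1}-(1-K_{n+1})X_{n+1}-y_n\sum_{j\ge2}\Big\{(j-1)(1-K_n)-\frac{\beta\nu_n}{\beta+y_n}\Big\}\frac{X_n^j}{j!}.
\]
So \eqref{E:ind} passes to $n+1$ provided that
\begin{equation}\label{E:cond}
\frac{\beta\nu_n}{\beta+y_n}\le1-K_n .
\end{equation}

In case (c) we have $\beta\le y_n$, so \eqref{E:cond} follows from $K_{n+1}\le1$.

In case (b) we may assume that $m=\alpha/(1-\beta)\ge1/2$, since Theorem~\ref{T:general}(a) covers smaller $m$. With $u=(1-\beta)/2\le\alpha<1$,
\[
y_n\ge\alpha e^{-\alpha}\ge ue^{-u}\ge u(1-u)=\frac{1-\beta^2}4\ge\frac{\beta(1-\beta)}{1+\beta}.
\]
Equivalently, $y_n\ge\beta(1-\beta-y_n)$. As the $y_i$ increase,
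\[
1-K_n\ge K_\infty-K_n\ge\frac{y_n\nu_n}{\beta+y_n}\sum_{i\ge0}(\beta+y_n)^i\ge\frac{\beta\nu_n}{\beta+y_n},
\]
which is \eqref{E:cond}. \qed

\section{Proof of Theorem~\ref{T:count}}\label{A:count}

Notation in this appendix is local to it. In particular, $x$ is a complex variable and $p_k$ are the stationary probabilities. Positive constants $c,C$, and the constants in $O(\cdot)$, may depend on $\omega$ but not on $\alpha$.

Write $\alpha=b/(e^b-1)$, with $b>0$ small, and put $L=\log(1/b)$. Then $b\sim2(1-\alpha)$, so $L=\log\{1/(1-\alpha)\}+O(1)$. The value $b=0$ stands for $\alpha=1$. The map
\[
\Phi(x)=\alpha(e^x-1)
\]
fixes $0$ and $b$. We denote its iterates by $\Phi^n$, and put $\Phi^{-1}(x)=\log(1+x/\alpha)$. Let
\[
\theta=\omega/\alpha,\qquad \mu=\Phi'(b)=\alpha+b,\qquad s=\frac{\theta b}{\log\mu}=2\omega+O(b),\qquad v(x)=\tfrac12x(x-b).
\]
By Equation~\eqref{E:stat}, the function $\Pi(x)=\sum_kp_ke^{kx}$ satisfies, for $\re x<0$,
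\begin{equation}\label{E:Pi}
\Pi(x)=\exp\Big\{\theta\sum_{n\ge1}\Phi^n(x)\Big\},\qquad \Pi(x)=e^{\theta\Phi(x)}\Pi(\Phi(x)).
\end{equation}

\subsection{Sums along orbits}

For a small fixed $\delta>0$ define
\[
S^+=\{x\ne b:|x|<\delta,\ |\arg(b-x)|<7\pi/8\},\qquad
S^-=\{x\ne0:|x|<\delta,\ |\arg x|<7\pi/8\}.
\]

\begin{lemma}\label{L:orbit}
Let $\delta$ be small enough and $0\le b\le\delta$. Put $x_n=\Phi^n(x)$ for $x\in S^+$, or $x_n=\Phi^{-n}(x)$ for $x\in S^-$. Then, with $r=|x|+b$,
\[
\sup_n|x_n|\le Cr,\qquad\sum_{n\ge0}|v(x_n)|\le Cr,
\]
where $C$ does not depend on $\delta$. The series converges locally uniformly in $(x,b)$.
\end{lemma}

\begin{proof}
Both $\Phi(x)$ and $b-\Phi^{-1}(b-x)$ have the form $\Psi(x)=x+v(x)\{1+\varrho(x,b)\}$, where $\varrho$ is holomorphic near $(0,0)$, real for real arguments, and zero at $(0,0)$. As $v(b-x)=v(x)$, it suffices to treat forward orbits of such a map from $S^+$, with $2\delta$ in place of $\delta$. By symmetry assume that $\im x\ge0$.

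We have $b-\Psi(x)=(b-x)e^{\ell(x)}$, where $\ell$ is real on the real axis, $\ell(0)=0$ and $\ell'$ is close to $1/2$. In the upper half of a small fixed disc, and for small $b$, it follows that
\[
\im\Psi(x)\ge0,\qquad \im\ell(x)\ge\tfrac14\im x,\qquad|\ell(x)|\le|x|,
\]
and that $\re\ell(x)\le0$ when $\re x\le-|x|/2$. While the orbit stays in this disc, $\arg(b-x_n)$ is non-decreasing in $(-7\pi/8,0]$, and so $\sum\im x_n\le4\pi$. If $|x_n|\ge4b$, the restriction on $\arg(b-x_n)$ implies that $\re x_n\le-|x_n|/2$ or $\im x_n\ge c|x_n|$. In both cases $\re\ell(x_n)\le C\im x_n$. Summing from the last visit to $\{|x|<4b\}$, or from time zero if there is none, gives $|b-x_n|\le Cr$. For small $\delta$ the orbit therefore never leaves the disc, and the first bound holds.

For the second bound we may assume that $x\ne0$. Let $u(x)=(2/b)\log|(x-b)/x|$, read as $-2\re(1/x)$ when $b=0$. This is the real part of a primitive of $1/v$. On the segment $[x_n,x_{n+1}]$ we have $v/v(x_n)=1+O(r)$, so $u(x_{n+1})\ge u(x_n)+1/2$. Moreover $|v|\le2/u^2$. This is immediate for $b=0$, and for $b>0$ it follows from
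\[
b\ge\big||x-b|-|x|\big|=2\sqrt{2|v|}\,\sinh(b|u|/4).
\]
Hence $\sum|v(x_n)|\le\sum\min\{Cr^2,2/u(x_n)^2\}\le Cr$. The convergence is locally uniform because $u$ is locally bounded below as a function of $(x,b)$.
\end{proof}

The functions
\[
\phi(x)=\theta\Phi(x)-s\log\frac{\Phi(x)-b}{x-b},\qquad g(x)=\log\frac{\Phi'(x)v(x)}{v(\Phi(x))}
\]
are holomorphic in $(x,b)$ near $(0,0)$ and vanish on $x=0$ and on $x=b$. They are therefore $O(|v|)$. Define
\[
H^+=\sum_{n\ge0}\phi\circ\Phi^n\ \text{ on }S^+,\qquad
H^-=-\sum_{n\ge1}\phi\circ\Phi^{-n},\quad \chi=-\sum_{n\ge1}g\circ\Phi^{-n}\ \text{ on }S^- .
\]
By Lemma~\ref{L:orbit}, these functions are holomorphic in $x$, jointly continuous in $(x,b)$ for $b\ge0$, and $O(|x|+b)$. They commute with complex conjugation. For small negative $x$, the logarithms in $H^+$ telescope and Equation~\eqref{E:Pi} gives
\begin{equation}\label{E:local}
\Pi(x)=b^s(b-x)^{-s}e^{H^+(x)} .
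\end{equation}
This formula continues $\Pi$ to $S^+$.

\subsection{A contour integral, and the case $\omega\ne1/2$}

When $b=0$, $\Phi$ maps the open left half-plane into itself. Its iterates tend to $0$ there locally uniformly, by Lemma~\ref{L:orbit} and Vitali's theorem. It also maps the compact set $\{iy:\delta/4\le|y|\le\pi\}$ into that half-plane. Hence a fixed iterate maps a neighbourhood of this set into a fixed compact subset of $\{|x|<\delta,\ \re x<0\}$, for all small $b$. The second identity in \eqref{E:Pi} continues $\Pi$ to this neighbourhood, preserving its period $2\pi i$, and \eqref{E:local} shows that $\Pi=O(b^s)$ there.

Fix a small $\delta_1>0$. Let $\mathcal C$ consist of the segments $b+re^{\pm i\pi/4}$, $\varepsilon\le r\le\delta_1$, joined by the arc of $|x-b|=\varepsilon$ that passes to the left of $b$. Extend it by vertical segments to heights $\pm\pi$, and orient the resulting contour $\mathcal C'$ upwards. Write $\nabla p_k=p_k-p_{k-1}$. Fourier inversion on $\re x=-\delta_1$, Cauchy's theorem and periodicity give
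\begin{equation}\label{E:contour}
b^{-s}\nabla^lp_k=\frac{b^{-s}}{2\pi i}\int_{\mathcal C'}(1-e^x)^l\,\Pi(x)e^{-kx}\,dx,\qquad l=1,2 .
\end{equation}
The integral does not depend on $\varepsilon$, and the vertical segments contribute $O(e^{-(b+c)k})$.

As in \citet{FO}, take $\varepsilon=1/k$ and substitute $x=b-y/k$. On $\mathcal C$,
\[
(1-e^x)^le^{H^+(x)}=(y/k-b)^l\{1+O(b+|y|/k)\}.
\]
Hankel's formula $(2\pi i)^{-1}\int y^{-a}e^y\,dy=1/\Gamma(a)$ then yields, for large $k$ and with $q_k=b^se^{-bk}k^{s-1}/\Gamma(s)$,
\begin{align*}
\nabla p_k/q_k&=(s-1-bk)/k+O\big((b+1/k)^2\big),\\
\nabla^2p_k/q_k&=\{(s-1-bk)^2-(s-1)\}/k^2+O\big((b+1/k)^3\big).
\end{align*}
Let $b$ be small and $k\ge k_0$, a large constant. If $\omega<1/2$, then $\nabla p_k<0$. If $\omega>1/2$, put $d=\frac14\sqrt{2\omega-1}$. Then $\nabla p_k>0$ for $bk\le s-1-d$, and $\nabla p_k<0$ for $bk\ge s-1+d$, while $\nabla^2p_k<0$ for $|bk-s+1|\le2d$. In both cases $\nabla p_k$ changes sign at most once beyond $k_0$. This proves the first assertion of the theorem.

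From now on $\omega=1/2$, so that $s=1+O(b)$.

\subsection{The periodic factor}

For small $b>0$ the domain $S=S^+\cap S^-$ is star-shaped about $b/2$. Put $Z=e^{H^+-H^-}$ on $S$.

The map $\Phi^{-1}$ sends $\mathbb C\setminus(-\infty,0]$ injectively into itself and has the attracting fixed point $b$. By Koenigs' theorem \citep[Section~8]{Milnor}, the limit $\sigma(x)=\lim_n\mu^n(b-\Phi^{-n}(x))$ is holomorphic and injective on this slit plane, vanishes only at $b$, and satisfies $\sigma\circ\Phi^{-1}=\sigma/\mu$. On $S$ define
\[
\tau=\frac{\log\sigma}{\log\mu}+\text{constant},\qquad \tau(b/2+i\delta/2)=0 .
\]
This function is injective. The sum defining $\chi$ telescopes to give $\sigma'/\sigma=be^\chi/(2v)$. Since $\log\mu=b/2+O(b^2)$,
\begin{equation}\label{E:tau}
\tau'(x)=\frac{1+O(|x|+b)}{v(x)} .
\end{equation}
Let $T=\im\tau(b/2)$. As $\tau'$ is real on $(0,b)$, we have $\tau(\bar x)=\overline{\tau(x)}+2iT$.

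\begin{lemma}\label{L:periodic}
Let $\delta$, then $\delta_1$, then $b$ be small enough, and let $\varepsilon\le b/2$. There are coefficients $a_j=a_j(b)$ with $|a_j|\le C$, and with $a_0=1+O(b)$ real, such that on the upper half of $\mathcal C$
\[
Z=a_0+\sum_{j\ge1}a_je^{2\pi ij\tau}+O(e^{-c/b}),\qquad \im\tau(x)\ge\frac c{|x-b|+b}.
\]
Moreover, there is an integer $J$, independent of $b$, such that $\max_{1\le j\le J}|a_j|\ge c$.
\end{lemma}

\begin{proof}
\emph{Size of $\im\tau$.} In the upper half-plane let $w(x)=(2/b)\log\{(x-b)/x\}$, with $0<\im w<2\pi/b$, and extend $w$ continuously to $(0,b)$. By Equation~\eqref{E:tau}, $\tau'-w'=O(1/|x-b|)$ for $x\in S$ with $\re x\ge b/2$. Integration from $b/2+i\delta/2$ gives $T=2\pi/b+O(L)$. It also gives $\tau-w=O(\log(1/r))$ at $b+re^{i\pi/4}$ for $b/2\le r\le\delta_1$. When $|x-b|\le b/2$, integration from the real axis along a circle centred at $b$ gives $\im(\tau-w)=O(L)$.

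Now $\im w=(2/b)\{\arg(x-b)-\arg x\}$. This is at least $\sqrt2/|x|$ on the upper segment of $\mathcal C$, by the sine rule, and at least $\pi/(6b)$ on the upper half of the arc. Hence, on the upper half of $\mathcal C$,
\begin{equation}\label{E:range}
c/(|x-b|+b)\le\im\tau(x)\le3T/2 .
\end{equation}

\emph{Fourier expansion.} Suppose that $x,y\in S$ and $\tau(x)-\tau(y)=n$, a positive integer. Then $\sigma(x)=\mu^n\sigma(y)$, so $y=\Phi^{-n}(x)$. Both $H^+(y)-H^+(x)$ and $H^-(y)-H^-(x)$ then equal $\sum_{j=0}^{n-1}\phi(\Phi^j(y))$, and so $Z(x)=Z(y)$. Thus $Z$ is a holomorphic function of $\tau$ with period one, defined on $\tau(S)+\mathbb Z$ and bounded by $C$.

For $x=b/2+iy$ with $|y|\le\delta/2$, the disc of radius $|x|/2$ about $x$ lies in $S$, and $|\tau'(x)|\ge|x|^{-2}$. By Koebe's quarter theorem, $\tau(S)$ contains the unit disc about $\tau(x)$. Along this segment $\im\tau$ takes every value in $[0,2T]$. So $\tau(S)+\mathbb Z$ contains the strip $0\le\im\tau\le2T$, and there
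\begin{equation}\label{E:Fourier}
Z=\sum_{j\in\mathbb Z}a_je^{2\pi ij\tau},\qquad |a_j|\le C,\quad|a_{-j}|\le Ce^{-4\pi jT}\quad(j\ge0).
\end{equation}
By conjugate symmetry $a_0$ is real, and evaluation at $b/2$ gives $a_0=1+O(b)$. The stated expansion follows from \eqref{E:range} and \eqref{E:Fourier}.

\emph{Non-vanishing.} If the last assertion fails, there is a sequence $b\to0$ along which $a_j\to0$ for every $j\ge1$. For fixed $y\in(0,\delta/2)$, Equation~\eqref{E:tau} shows that $\im\tau(b/2+iy)$ stays between two positive constants. Hence $Z(b/2+iy)\to1$. By continuity, the two functions
\[
\Pi^\pm(x)=-e^{H^\pm(x)}/x,\qquad\text{formed with }b=0,
\]
agree on the segment $(0,i\delta/2)$. Both satisfy $\Pi^\pm(x)=e^{\Phi(x)/2}\Pi^\pm(\Phi(x))$, where now $\Phi(x)=e^x-1$.

This equation continues $\Pi^+$ holomorphically to the left half-plane, with period $2\pi i$. Next, $\Phi^{-1}(x)=\int_0^1(x^{-1}+u)^{-1}\,du$ maps the convex sector $0<\arg x<7\pi/8$ into itself. Its iterates tend to $0$ there locally uniformly, by Lemma~\ref{L:orbit} and Vitali's theorem. So the same equation continues $\Pi^-$ holomorphically to that sector. By the identity theorem, $\Pi^+=\Pi^-$ on $\pi/2<\arg x<7\pi/8$. But $\Pi^+(2\pi i-u)=\Pi^+(-u)\to\infty$ as $u\downarrow0$, whereas $\Pi^-$ is holomorphic at $2\pi i$. This is a contradiction.
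\end{proof}

\subsection{Asymptotics of the differences}

Let $D(k)$ be the right-hand side of Equation~\eqref{E:contour} with $l=1$. It is an entire function of $k$, real for real $k$, and has the sign of $\nabla p_k$ at the non-negative integers. Put $A(x)=(1-e^x)e^{H^-(x)}$. For $\varepsilon\le b/2$, the contribution of $\mathcal C$ to $D$ is $M+R$, where
\[
M(k)=\frac{a_0}{2\pi i}\int_{\mathcal C}\frac{A(x)e^{-kx}}{(b-x)^s}\,dx,\qquad
R(k)=\frac1{2\pi i}\int_{\mathcal C}\frac{A(x)\{Z(x)-a_0\}e^{-kx}}{(b-x)^s}\,dx .
\]

\paragraph{The smooth part.}
The function $A$ is holomorphic and $O(|x|)$ on $S^-$, and $A(b)=-b\{1+O(b)\}$. Cauchy's estimate gives $|A'|\le C$ on $[b,b+\delta_1]$. Split $A(x)$ into $A(b)$ and $A(x)-A(b)$. Hankel's formula deals with the first term. For the second, collapse $\mathcal C$ onto the two sides of $[b,b+\delta_1]$, at a cost $O(e^{-(b+c)k})$. The jump of $(b-x)^{-s}$ across this interval contains the factor $\sin\pi s=O(b)$. The collapsed integral is therefore $O(be^{-bk}\int_0^\infty y^{1-s}e^{-ky}\,dy)$. Including the vertical segments, we obtain
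\begin{equation}\label{E:smooth}
D(k)-R(k)=-be^{-bk}k^{s-1}\{1+O(b+1/|k|)\}+O(e^{-(b+c)\re k}).
\end{equation}
The same estimates hold for complex $k$ with $\re k$ large and $\im k=O(|k|^{1/2})$.

\paragraph{The range $k\ge L^3$.}
Take $\varepsilon=\min(b/2,1/k)$ and write $r=|x-b|$. Lemma~\ref{L:periodic} and symmetry give $|Z-a_0|\le Ce^{-c/(r+b)}$ on $\mathcal C$. The arc contributes $O(e^{-bk}k^{s-1}e^{-c/b})$ to $R(k)$. On the segments, $c/(r+b)+kr/2$ is at least a constant multiple of $L^{3/2}$. Their contribution is thus at most
\[
Ce^{-bk-cL^{3/2}}\int_\varepsilon^\infty r^{-s}e^{-kr/5}\,dr\le CL\,e^{-cL^{3/2}}e^{-bk}k^{s-1}.
\]
Since $b=e^{-L}$, comparison with \eqref{E:smooth} shows that $D(k)<0$ for all $k\ge L^3$ when $b$ is small.

\paragraph{The range $k\le L^3$.}
Put $t_1=\sqrt{8\pi L^3}$ and $F(t)=D(t^2/(8\pi))$. We estimate $F(t+\zeta)$ for real $t\le t_1$ and complex $|\zeta|\le5$. Below, $o(\cdot)$ refers to $t\to\infty$, which forces $b\to0$, and is uniform in $b$ and $\zeta$. Write $k=(t+\zeta)^2/(8\pi)$. Both $e^{-bk}$ and $k^{s-1}$ are $1+o(1)$.

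Take $\varepsilon=b/2$. The part of $\mathcal C$ with $|x-b|\le L^{-4}$ contributes $O(Le^{-cL^4})=o(b)$ to $R$. The error $O(e^{-c/b})$ in Lemma~\ref{L:periodic} also contributes $o(b)$. For $x=b+re^{i\pi/4}$ with $L^{-4}\le r\le\delta_1$ we have $b\le r^2$, so Equation~\eqref{E:tau} gives $\tau'(x)=2/(x-b)^2+O(1/r)$. Cauchy's estimate for $H^-$ gives $A'/A=O(1/r)$. Hence, for $1\le j\le J+1$,
\[
\frac{e^{i\pi/4}}{2\pi i}\,\frac{A(x)e^{2\pi ij\tau(x)}}{(b-x)^s}=B_j(r)\exp(-4\pi je^{i\pi/4}/r),
\]
where $|B_j'(r)/B_j(r)|\le C/r$ and $c\le|B_j(\delta_1)|\le C$. The $j$th Fourier term on the upper segment contributes $a_je^{-bk}I_j$, with
\[
I_j=\int_{L^{-4}}^{\delta_1}B_j(r)\exp\{-e^{i\pi/4}(4\pi j/r+kr)\}\,dr .
\]
Let $\gamma_j=(1+i)\sqrt j$ and $r_j=4\pi\sqrt{2j}/t$. After the substitution $r=r_ju$, the limits of integration tend to $0$ and $\infty$, and the exponent becomes
\[
-\gamma_j\Big\{t+\frac{t(u-1)^2}{2u}+\Big(\zeta+\frac{\zeta^2}{2t}\Big)u\Big\}.
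\]
The ratio $B_j(r_ju)/B_j(r_j)$ is bounded by $\max(u,1/u)^C$ and tends uniformly to $1$ as $u\to1$. Laplace's method, with $u=1+y/\sqrt t$, gives
\[
I_j=\{1+o(1)\}\,r_jB_j(r_j)\sqrt{2\pi/(\gamma_jt)}\;e^{-\gamma_j(t+\zeta)} .
\]
The Fourier terms with $j>J$ have sum $O(|e^{2\pi i(J+1)\tau}|)$. The same calculation with absolute values bounds their contribution by $Ct^Ce^{-\sqrt{J+1}\,t}$. The lower segment is obtained by conjugate symmetry.

Define
\[
W_j(t)=a_jr_jB_j(r_j)\sqrt{2\pi/(\gamma_jt)}\;e^{-\gamma_jt},\qquad
\mathcal E(t)=\max\{b,|W_1(t)|,\dots,|W_J(t)|\}.
\]
Whenever $a_j\ne0$, the bounds on $B_j$ give
\begin{equation}\label{E:W}
W_j'(t)/W_j(t)=-(1+i)\sqrt j+O(1/t),\qquad \log|W_j(t)/a_j|=-\sqrt j\,t+O(\log t).
\end{equation}
The last assertion of Lemma~\ref{L:periodic} implies that $\mathcal E(t)\ge ct^{-C}e^{-\sqrt J\,t}$. All the errors above, including those in \eqref{E:smooth}, are therefore $o(\mathcal E(t))$, and
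\begin{equation}\label{E:main}
F(t+\zeta)=-b+\sum_{j=1}^J\Big\{W_j(t)e^{-\gamma_j\zeta}+\overline{W_j(t)}e^{-\bar\gamma_j\zeta}\Big\}+o(\mathcal E(t)).
\end{equation}
By Cauchy's estimate, this expansion may be differentiated at $\zeta=0$.

\subsection{Counting sign changes}

Fix a large constant $Q$, then a large constant $t_0$, and work on $[t_0,t_1]$.

First, $F$ has a bounded number of zeros in each unit interval. Indeed, after division by $\mathcal E(t)$, the main term of \eqref{E:main} is a combination of $2J+1$ fixed, linearly independent exponentials, whose largest coefficient has modulus one. So
\[
\max_{|\zeta|\le1}|F(t+\zeta)|\ge c\,\mathcal E(t),\qquad\max_{|\zeta|\le5}|F(t+\zeta)|\le C\,\mathcal E(t),
\]
and Jensen's formula gives the claim.

By \eqref{E:W}, the logarithms of $b$ and of the non-zero $|W_j|$ have slopes that are strictly ordered and uniformly separated. After removing a bounded number of intervals of bounded length, we are therefore left with a bounded number of intervals, on each of which one of these quantities exceeds $Q$ times all the others. On the removed intervals, the number of zeros of $F$ and the change in $\log\mathcal E$ are both $O(1)$. On an interval where $b$ dominates, $F<0$ and $\mathcal E$ is constant.

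Consider an interval $[t',t'']$ on which $|W_j|$ dominates. Let $\vartheta=-\arg W_j$, so that $\vartheta'=\sqrt j+O(1/t)$. If $Q$ and $t_0$ are large enough, Equation~\eqref{E:main} and its derivative give
\[
\Big|\frac F{2|W_j|}-\cos\vartheta\Big|\le\frac1{10},\qquad
\Big|\frac{F'}{2\sqrt j\,|W_j|}+\cos\vartheta+\sin\vartheta\Big|\le\frac1{10}.
\]
At a zero of $F$, the derivative $F'$ is thus non-zero and has the sign of $-\sin\vartheta$. It follows that $F$ has exactly one zero between consecutive points at which $\vartheta\in\pi\mathbb Z$. The points $t=\sqrt{8\pi k}$ with integer $k$ are spaced $O(1/t_0)$ apart, so each of these zeros gives a sign change of $\nabla p_k$. By \eqref{E:W}, the number of sign changes on the interval is
\[
\frac{\vartheta(t'')-\vartheta(t')}\pi+O(1)=\frac{\sqrt j\,(t''-t')}\pi+O(\log L)=\frac1\pi\log\frac{\mathcal E(t')}{\mathcal E(t'')}+O(\log L).
\]

Add these counts over all the intervals. We have $\log\mathcal E(t_0)=O(1)$ and, for small $b$, $\mathcal E(t_1)=b$. There are $O(1)$ sign changes before $t_0$ and none after $t_1$. The sequence $\nabla p_k$, with zero terms omitted, therefore has $L/\pi+O(\log L)$ sign changes. The modes correspond to the changes from positive to negative, so
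\[
N(1/2,\alpha)=\frac L{2\pi}+O(\log L).
\]
This completes the proof. \qed

\end{document}
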